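\documentclass[reqno,10pt]{amsart}
\numberwithin{equation}{section}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{op}{Open problem}
\theoremstyle{definition}
\newtheorem{ex}[lem]{Example}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[The viscosity Tseng algorithm at the critical step size]{The viscosity Tseng algorithm at the critical step size: a counterexample and a matching bound for unconstrained problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ghadampour, O'Regan, Soori and Agarwal gave a strong convergence theorem for a viscosity version of Tseng's algorithm, applied to a monotone $L$-Lipschitz variational inequality with step size $\lambda<1/L$. We study $\lambda=1/L$. We construct an unconstrained, strongly monotone problem in $\mathbb R^3$ on which the predictors $y_n$ converge to the solution without the viscosity term, but diverge with it. This happens without errors, for all coefficients $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and for almost every starting point in an open set. Conversely, for every solvable unconstrained monotone problem in a Hilbert space, with summable perturbations, the residual at $(y_n+y_{n+2})/2$ exceeds a fixed tolerance for only $O(1+\sum_{n\le N}\alpha_n)$ of the first $N$ indices. The example attains this order when $1/\alpha_n$ is nondecreasing with bounded increments. The bound also shows that, on solvable unconstrained monotone problems, the extragradient method with $\lambda=1/L$ always satisfies $x_{n+4}-x_n\to0$. A linear constraint can destroy both positive results.
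\end{abstract}

\maketitle

\section{Introduction}
Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $A:H\to H$ is monotone and $L$-Lipschitz continuous. We write $VI(C,A)$ for the set of all $x\in C$ that solve the variational inequality
\begin{equation}\label{vi}
\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.
\end{equation}
The problem is \emph{unconstrained} if $C=H$. In that case $VI(C,A)=A^{-1}(0)$.

The extragradient method of Korpelevich \cite{ko} is
\begin{equation}\label{eg}
\begin{cases}
y_n=P_C(x_n-\lambda Ax_n),\\
x_{n+1}=P_C(x_n-\lambda Ay_n),
\end{cases}
\end{equation}
where $P_C$ is the metric projection. Tseng \cite{tp} replaced the second line by $x_{n+1}=y_n-\lambda(Ay_n-Ax_n)$. For $C=H$ the two methods coincide. Thong and Hieu \cite{th} combined Tseng's step with a line search and a viscosity term, given by a contraction $f:H\to H$. Ghadampour, O'Regan, Soori and Agarwal \cite{gosa} then considered a fixed step size and computational errors:
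\begin{equation}\label{alg}
\begin{cases}
y_n=P_C(x_n-\lambda Ax_n),\\
z_n=y_n-\lambda(Ay_n-Ax_n),\\
x_{n+1}=\alpha_nf(x_n)+\beta_nz_n+e_n.
\end{cases}
\end{equation}
Their coefficients and errors satisfy
\begin{equation}\label{sum}
\alpha_n,\beta_n\ge0,\quad \alpha_n+\beta_n\le1,\quad
\sum_{n}(1-\alpha_n-\beta_n)<\infty,\quad\sum_n\|e_n\|<\infty,
\end{equation}
together with $\alpha_n\to0$, $\sum\alpha_n\beta_n=\infty$ and $(1-\alpha_n-\beta_n)+\|e_n\|=o(\alpha_n)$. Their Theorem 3.1 states that if $VI(C,A)\ne\emptyset$ and $\lambda L<1$, then $\{x_n\}$ converges strongly to a solution. The predictors $y_n$ then have the same limit.

How much of this remains true when $\lambda L=1$? Two obstructions are familiar. For $C=H$ and $\lambda A=I$ we have $z_n=x_n$, so $x_n$ need not approach the solution. However, $y_n$ is then the solution. If $\lambda A$ is a rotation of the plane through a right angle, then \eqref{eg} cycles around a square. However, the viscosity term with $\alpha_n=1/(n+1)$ removes this cycle. In fact, no unconstrained affine problem prevents the convergence of $\{y_n\}$ for such coefficients (Example \ref{affine}). Moreover, a differently anchored extragradient method, due to Lee and Kim \cite{lk}, has residual $O(1/n)$ at $\lambda L=1$. One may therefore expect the theorem of \cite{gosa} to extend to the endpoint with $y_n$ in place of $x_n$.

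In this paper we show that it does not, and we determine how often the approximation can fail in the unconstrained case. Theorem \ref{lower} gives a strongly monotone operator on $\mathbb R^3$ for which the viscosity term itself causes divergence. For every $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and almost every starting point in an open set, the predictors move a fixed distance away from the solution infinitely often. Suppose in addition that
\begin{equation}\label{reg}
0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le K_0\qquad\text{for some }K_0>0\text{ and all }n,
\end{equation}
as is the case for $\alpha_n=(n+1)^{-\gamma}$ with $0<\gamma\le1$. Then the number of bad indices up to $N$ is at least a constant multiple of $\sum_{n\le N}\alpha_n$, for large $N$. The operator can be chosen so that averaging a prescribed number of consecutive iterates does not help.

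Theorem \ref{upper} shows that this order is exact. For every solvable unconstrained problem, under \eqref{sum}, the residual at $w_n=(y_n+y_{n+2})/2$ exceeds a fixed tolerance for only $O(1+\sum_{n\le N}\alpha_n)$ indices $n\le N$. For $\alpha_n=0$ and $\beta_n=1$ it gives $x_{n+4}-x_n\to0$ and $Aw_n\to0$. Thus the period four of the rotation example is the only one that persists in the unconstrained extragradient method at the critical step, even for nonlinear operators. The last section shows that the restrictions $C=H$ and $\lambda L\le1$, and the use of $w_n$, are all needed.

The closest sharpness results we know concern other splitting methods \cite{sh,stv} and use linear rotations, which cannot give Theorem \ref{lower}. Our example realizes, inside the algorithm, the mechanism known in dynamical systems as elliptic bursting \cite{iz}. The upper bound starts from the known monotonicity of the extragradient residual \cite{glg,coz}. It also needs more than the monotonicity and Lipschitz inequalities between the iterates (Example \ref{pair}). That such pairwise inequalities do not characterize monotone Lipschitz operators was observed in \cite{rtbg}, and the idea of strengthening them by inserting a further point appears in \cite{rht}.

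\section{Preliminaries}
An operator $A$ is \emph{monotone} if $\langle Au-Av,u-v\rangle\ge0$ for all $u,v\in H$. It is \emph{strongly monotone} if this expression is at least $\kappa\|u-v\|^2$ for some $\kappa>0$, and \emph{nonexpansive} if it is $1$-Lipschitz. Algorithm \eqref{alg} depends on $\lambda$ and $A$ only through $\lambda A$. In this section and in the proofs we therefore take $\lambda=1$, with $A:H\to H$ monotone and nonexpansive. The quantities
\[
\ell(u,v)=\|u-v\|^2-\|Au-Av\|^2,\qquad \mu(u,v)=2\langle Au-Av,u-v\rangle,\qquad d=\ell+\mu
\]
are then nonnegative.

Let $[\cdot,\cdot]$ be the complex \emph{bilinear} extension of the inner product to $H+iH$, and put $B(U)=[U,U]$. For $u\in H$ let $\widehat u=u+iAu$. Then
\begin{equation}\label{B}
B(\widehat u-\widehat v)=\ell(u,v)+i\mu(u,v),\qquad |B(\widehat u-\widehat v)|\le d(u,v).
\end{equation}

\begin{lem}\label{weights}
Let $u_0,\dots,u_k\in H$, and let $\zeta_0,\dots,\zeta_k\in\mathbb C$ satisfy $\re\zeta_j\ge0\ge\im\zeta_j$ and $S=\sum_j\zeta_j\neq0$. Put $Z=S^{-1}\sum_j\zeta_j\widehat u_j$. Then
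\[
\re\Big(\frac1S\sum_{j<l}\zeta_j\zeta_l\,B(\widehat u_j-\widehat u_l)\Big)\ge(\re S)\,\|A(\re Z)-\im Z\|^2 .
\]
\end{lem}
\begin{proof}
Put $u=\re Z$. By bilinearity,
\[
\sum_j\zeta_jB(\widehat u-\widehat u_j)=S\,B(\widehat u-Z)+\frac1S\sum_{j<l}\zeta_j\zeta_lB(\widehat u_j-\widehat u_l).
\]
By \eqref{B}, every term on the left has nonnegative real part. Also $\widehat u-Z=i(Au-\im Z)$, so $B(\widehat u-Z)=-\|Au-\im Z\|^2$.
\end{proof}

Part (i) of the next lemma is a classical inequality of Zarantonello \cite{za}.

\begin{lem}\label{three}
Let $u_0,u_1,u_2\in H$. Write $\ell_{jl}=\ell(u_j,u_l)$, and define $\mu_{jl}$ and $d_{jl}$ in the same way. Then
\begin{enumerate}
\item[(i)] $\|A((1-t)u_0+tu_1)-(1-t)Au_0-tAu_1\|^2\le t(1-t)\ell_{01}$ for $t\in[0,1]$;
\item[(ii)] $\ell_{02}\le2(\ell_{01}+\ell_{12})+2\sqrt{2\mu_{02}(\mu_{01}+\mu_{12})}$;
\item[(iii)] $d_{02}\le12(d_{01}+d_{12})$ and $2\,|[\widehat u_1-\widehat u_0,\widehat u_2-\widehat u_1]|\le13(d_{01}+d_{12})$.
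\end{enumerate}
\end{lem}
\begin{proof}
For (i), use the weights $1-t$ and $t$ in Lemma \ref{weights}. Next put $\ell'=\ell_{01}+\ell_{12}$ and $\mu'=\mu_{01}+\mu_{12}$, and let $c>0$. The weights $(-i,c,-i)$ and $(1,-ic,1)$ give
\begin{align*}
\re\big((c+2i)(-\ell_{02}-i\mu_{02}-ic(\ell'+i\mu'))\big)&\ge0,\\
\re\big((2+ic)(\ell_{02}+i\mu_{02}-ic(\ell'+i\mu'))\big)&\ge0.
\end{align*}
After division by $c$, these become
\[
\ell_{02}\le\tfrac2c\,\mu_{02}+2\ell'+c\mu',\qquad \mu_{02}\le\tfrac2c\,\ell_{02}+2\mu'+c\ell'.
\]
Taking the infimum over $c$ in the first inequality proves (ii). Adding the two with $c=4$ gives $d_{02}\le\frac12d_{02}+6(d_{01}+d_{12})$, which is the first part of (iii). The second part follows from \eqref{B} and
\[
2[\widehat u_1-\widehat u_0,\widehat u_2-\widehat u_1]=B(\widehat u_2-\widehat u_0)-B(\widehat u_1-\widehat u_0)-B(\widehat u_2-\widehat u_1).\qedhere
\]
\end{proof}

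When $C=H$, we have $z_n=Tx_n$, where $Tx=x-A(x-Ax)$. The following identities underlie the usual analysis of this map; see \cite{ko,tp} for the first and \cite{glg,coz} for the second.

\begin{lem}\label{ident}
Let $Ap=0$, $x\in H$, $y=x-Ax$ and $z=Tx$. Then
\begin{align}
\|x-p\|^2-\|z-p\|^2&=\ell(x,y)+\mu(y,p),\label{id1}\\
\|Ax\|^2-\|Az\|^2&=\ell(z,y)+\mu(x,z).\label{id2}
\end{align}
\end{lem}
\begin{proof}
We have $x-y=Ax$, $x-z=Ay$ and $z-y=Ax-Ay$. Hence both sides of \eqref{id1} equal $2\langle Ay,x-p\rangle-\|Ay\|^2$. For \eqref{id2}, add $\ell(z,y)=\|Ax-Ay\|^2-\|Az-Ay\|^2$ and $\mu(x,z)=2\langle Ax-Az,Ay\rangle$.
\end{proof}

The last lemma is used only in Example \ref{affine}.

\begin{lem}[Xu \cite{xu}]\label{xu}
Let $S:H\to H$ be a nonexpansive mapping with a fixed point, and let $f:H\to H$ be a contraction. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$. Then the sequence $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n$ converges strongly to a fixed point of $S$.
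\end{lem}

\section{Main results}
We begin with the counterexample.

\begin{thm}\label{lower}
Let $\lambda>0$, $k\in\mathbb N$ and $C=H=\mathbb R^3$. There are a strongly monotone operator $A$ with Lipschitz constant $L=1/\lambda$ and $VI(C,A)=\{0\}$, a constant mapping $f$, a nonempty open set $\mathcal U$ and a number $\delta>0$ with the following property.

Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and run \eqref{alg} with $\beta_n=1-\alpha_n$ and $e_n=0$. Call an index $n$ \emph{bad} if
\[
\|w\|\ge\delta\ \text{ and }\ \|Aw\|\ge\delta\qquad\text{for all }w\in\operatorname{conv}\{x_j,y_j,z_j:\ n\le j\le n+k\}.
\]
Then, for Lebesgue almost every $x_1\in\mathcal U$,
\begin{enumerate}
\item[(i)] there are infinitely many bad indices, and $\{y_n\}$ does not converge;
\item[(ii)] if \eqref{reg} holds, there is $c>0$ such that, for all large $N$, at least $c\sum_{n\le N}\alpha_n$ indices $n\le N$ are bad.
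\end{enumerate}
In contrast, if $\alpha_n=0$, $\beta_n=1$ and $e_n=0$, then $y_n\to0$ for every $x_1\in\mathbb R^3$.
\end{thm}

\begin{proof}
We take $\lambda=1$ and identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. The map $T$ will fix a segment of the vertical axis, whose lower part attracts and whose upper part repels. The viscosity term lifts the iterates into the upper part, where an oscillation starts and drives them down again.

\medskip
\noindent\textbf{Step 1. The operator.}
We first choose a small $s>0$, depending on $k$, and then a small $\tau>0$, depending on $s$. Put
\[
\omega=e^{-is},\quad M_0=1-\omega,\quad \kappa=\re M_0>0,\quad \eta=s^2,\quad \varepsilon=\tau^2/1000.
\]
In particular, we require $\eta\le1/100$ and $\varepsilon\le\eta/1000$. For $0\le r\le11$ and $1\le t\le6$, define
\[
\varphi(r,t)=t-5+\min\{r,2-r\},\qquad
M(r,t)=\frac{\omega}{M_0}\big(e^{\eta(\varphi(r,t)+11i)}-1\big).
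\]
Since $M_0=is+O(s^2)$, we have, uniformly,
\begin{equation}\label{M}
M=s(11-i\varphi)+O(s^2),\qquad |M_r|,\ |M_t|\le s+O(s^2).
\end{equation}
Here and below, derivatives are taken where they exist, which is almost everywhere.

Let $P$ be the projection of $\mathbb C$ onto the disc $\{|\xi|\le5\}$. Let $\chi$ equal $1$ on $[0,10]$, equal $0$ on $[11,\infty)$, and be affine in between. For $\xi\in\mathbb C$ and $1\le t\le 6$, put $r=|\xi|$, $\varrho=\min\{r,11\}$ and
\begin{align*}
F(\xi,t)&=M_0\xi+\tfrac14(\xi-P\xi)+\chi(r)\min\{t-1,1\}\,(M(r,t)-M_0)\,\xi,\\
G(\xi,t)&=(t-1)\varrho^2/1000 ,
\end{align*}
where the last term of $F$ is zero for $r\ge11$. We claim that, for small $s$,
\begin{equation}\label{FG}
\|F_\xi\|\le\tfrac12,\qquad \langle F_\xi v,v\rangle\ge\kappa|v|^2,\qquad G_t\ge2|F_t|^2+4|G_\xi|^2 .
\end{equation}
The first bound holds because $\|F_\xi\|\le\frac14+O(s)$. For the second, note that the first term of $F$ contributes $\kappa|v|^2$ and that the second term is monotone. If $r<10$, the third term contributes at least
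\[
\min\{t-1,1\}\big(\re(M-M_0)-r|M_r|\big)|v|^2,
\]
which is nonnegative by \eqref{M}. If $r>10$, the second term contributes at least $\frac18|v|^2$ and the third contributes $O(s)|v|^2$. The last bound in \eqref{FG} follows from $G_t=\varrho^2/1000$, $|G_\xi|\le\varrho/100$ and $|F_t|\le O(s)\varrho$.

For $t\in\mathbb R$, let $\bar t$ be the nearest point of $[1,6]$. Define
\[
A(\tau\xi,t)=\Big(\tau F(\xi,\bar t),\ \min\{t,3+t/2\}-\tau^2G(\xi,\bar t)\Big),\qquad f\equiv(0,6).
\]
The mapping $A$ is Lipschitz and $A0=0$. For $1<t<6$, its derivative sends $(v,h)\in\mathbb C\times\mathbb R$ to
\[
\big(F_\xi v+\tau F_th,\ (1-\tau^2G_t)h-\tau G_\xi v\big).
\]
For small $\tau$, the squared norm of this vector is at most
\[
\big(\tfrac34+\tau^2|G_\xi|^2\big)|v|^2+\big(1-\tau^2(G_t-2|F_t|^2-4|G_\xi|^2)\big)h^2\le|v|^2+h^2 .
\]
For $t<1$ the derivative is $\operatorname{diag}(F_\xi,1)$, and for $t>6$ it is $\operatorname{diag}(F_\xi,\frac12)+O(\tau)$. So, for small $\tau$, the derivative has norm at most $1$ and symmetric part at least $\kappa/2$ almost everywhere. Hence $A$ is nonexpansive and strongly monotone with modulus $\kappa/2$. Its Lipschitz constant equals $1$, because $A(0,t)=(0,t)$ for $t\le6$.

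By \eqref{id1},
\begin{equation}\label{sm}
\kappa\|y_n\|^2\le\|x_n\|^2-\|z_n\|^2 .
\end{equation}
If $x_{n+1}=z_n$, summation gives $y_n\to0$. This is the last assertion of the theorem.

\medskip
\noindent\textbf{Step 2. Reduction to the plane.}
Let
\[
\Omega=\{(r,t):\ 0<r\le4,\ 3+r/8\le t\le6\},\qquad
\mathcal U=\{(\tau\xi,t):\ 0<|\xi|<4,\ 4<t<6\}.
\]
Suppose that $x=(\tau\xi,t)$ and $(r,t)\in\Omega$. Then
\[
y=x-Ax=\big(\tau(1-M)\xi,\ \varepsilon(t-1)r^2\big).
\]
Here $|(1-M)\xi|\le5$ and $\varepsilon(t-1)r^2\le1$, so $Ay=(\tau M_0(1-M)\xi,\varepsilon(t-1)r^2)$. Therefore
\begin{equation}\label{T}
Tx=x-Ay=\big(\tau\,\omega e^{\eta(\varphi(r,t)+11i)}\xi,\ t-\varepsilon(t-1)r^2\big).
\end{equation}
Thus $T$ acts on $(r,t)$ by the map
\[
\Phi(r,t)=(r',t')=\big(re^{\eta\varphi(r,t)},\ t-\varepsilon(t-1)r^2\big).
\]

We check that $\Phi(\Omega)\subseteq\Omega$. On $\Omega$ we have $|\varphi|\le4$, and $\varphi\le0$ if $r\ge3$. Hence $0<r'\le4$, and clearly $t'\le6$. If $t\ge15/4$, then $t'\ge7/2\ge3+r'/8$. If $t<15/4$, then $\varphi\le-1/4$, so
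\[
t'-r'/8\ge t-r/8+r(\eta/64-12\varepsilon)\ge3.
\]

The closure of $\Omega$ is convex and contains $(0,6)$. So for $x_1\in\mathcal U$ we can write $x_n=(\tau\xi_n,t_n)$ and $r_n=|\xi_n|$, where $(r_n,t_n)\in\Omega$ and
\[
(r_{n+1},t_{n+1})=\Phi_n(r_n,t_n),\qquad \Phi_n=\alpha_n(0,6)+(1-\alpha_n)\Phi .
\]
The Lipschitz constant of $\Phi-\mathrm{id}$ on $\Omega$ is $O(\eta)$. Hence each $\Phi_n$ is bi-Lipschitz onto its image.

By \eqref{M} and \eqref{T}, the first components of $y_j$ and $z_j$ are $\tau(1+O(s))\xi_j$, and $\xi_{j+1}=(1-\alpha_j)(1+O(s))\xi_j$. For small $s$ and large $n$, the first components of $x_j,y_j,z_j$ with $n\le j\le n+k$ therefore lie in the disc with centre $\tau\xi_n$ and radius $\tau r_n/2$. Take $\delta=\kappa\tau/4$. Since $\|Aw\|\ge\frac\kappa2\|w\|$, we obtain:
\begin{equation}\label{bad}
\text{every sufficiently large $n$ with $r_n\ge1$ is bad.}
\end{equation}

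\medskip
\noindent\textbf{Step 3. The region $r<1$.}
Put $v=t-5+r/2$ and $v_n=t_n-5+r_n/2$. For $r<1$ we have $\varphi=v+r/2$.

\emph{Case 1: $r_n<1$ and $v_n\ge0$.} Then $\Phi$ increases $r$ by at least $\eta r_n^2/2$, so it increases $v$ by at least $(\eta/4-5\varepsilon)r_n^2\ge0$. Since $v=1$ at $(0,6)$, we get $1-v_{n+1}\le(1-\alpha_n)(1-v_n)$. By induction, if $v_m\ge0$ and $r_j<1$ for $m\le j<n$, then
\begin{equation}\label{wedge}
v_n\ge1-\exp\Big(-\sum_{j=m}^{n-1}\alpha_j\Big).
\end{equation}
Moreover,
\begin{equation}\label{grow}
r_{n+1}\ge e^{\eta/4}r_n\qquad\text{if } r_n<1,\ v_n\ge\tfrac12\text{ and }\alpha_n\le\eta/8 .
\end{equation}

\emph{Case 2: $r_n<1$ and $v_n<0$.} Then $r_{n+1}\le r_ne^{\eta r_n/2}$, and so
\begin{equation}\label{slow}
\frac1{r_{n+1}}\ge\frac1{r_n}-\frac\eta2 .
\end{equation}
Also $t_n<5$, which gives $6-t_{n+1}\le(1-\alpha_n)(1+4\varepsilon r_n^2)(6-t_n)$. Hence, if all indices from $m$ to $n$ belong to Case 2, then
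\begin{equation}\label{prod}
\prod_{j=m}^{n-1}(1-\alpha_j)(1+4\varepsilon r_j^2)\ge\frac{6-t_n}{6-t_m}\ge\frac13 .
\end{equation}

\medskip
\noindent\textbf{Step 4. Proof of (i).}
Fix $m$. Let $E$ be the Borel set of all $(r_m,t_m)\in\Omega$ whose orbit under $\Phi_m,\Phi_{m+1},\dots$ satisfies $r_n<1$ for every $n\ge m$. We show that $E$ is a null set.

By \eqref{wedge} and \eqref{grow}, Case 1 never occurs along such an orbit. Since $\sum\alpha_n=\infty$, inequality \eqref{prod} implies
\begin{equation}\label{div}
\sum_{n\ge m} r_n^2=\infty\qquad\text{at every point of }E.
\end{equation}
For $r<1$,
\[
\det D\Phi=e^{\eta\varphi}\big((1+\eta r)(1-\varepsilon r^2)+2\eta\varepsilon(t-1)r^2\big).
\]
It follows that
\[
\det D\Phi_j(r_j,t_j)\ge\frac{r_{j+1}}{r_j}(1-\alpha_j)(1+\eta r_j)(1-\varepsilon r_j^2).
\]
Let $J_n$ be the Jacobian determinant of $\Phi_{n-1}\circ\dots\circ\Phi_m$. By \eqref{prod}, on $E$ we have
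\[
J_n\ge\frac{r_n}{3r_m}\prod_{j=m}^{n-1}\frac{(1+\eta r_j)(1-\varepsilon r_j^2)}{1+4\varepsilon r_j^2}
\ge\frac{r_n}3\exp\Big(\frac{3\eta}4\sum_{j=m}^{n-1}r_j\Big).
\]
By \eqref{slow} and comparison with an integral,
\[
\sum_{j=m}^{n-1}r_j\ge\sum_{l=1}^{n-m}\frac{r_n}{1+\eta r_nl/2}\ge\frac2\eta\log\frac{\eta r_n(n-m)}4 .
\]
Therefore $J_n\ge\frac13(\eta/4)^{3/2}(n-m)^{3/2}r_n^{5/2}$. The composition is injective and takes values in $\Omega$, so $\int_EJ_n\le|\Omega|$. By H\"older's inequality,
\[
\int_Er_n^2\le|\Omega|^{1/5}\Big(\int_Er_n^{5/2}\Big)^{4/5}=O\big((n-m)^{-6/5}\big).
\]
Thus $\sum r_n^2<\infty$ almost everywhere on $E$. In view of \eqref{div}, the set $E$ is null.

The maps $\Phi_j$ are bi-Lipschitz, so the preimage of $E$ at time $1$ is null as well. Take the union over $m$ and pass to cylindrical coordinates. For almost every $x_1\in\mathcal U$ we find that $r_n\ge1$ infinitely often. By \eqref{bad}, there are infinitely many bad indices.

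Finally, $\{x_n\}$ is bounded and $x_{n+1}-z_n\to0$. Averaging \eqref{sm} therefore gives $\liminf\|y_n\|=0$. Since $\limsup\|y_n\|\ge\delta$, the sequence $\{y_n\}$ does not converge.

\medskip
\noindent\textbf{Step 5. Proof of (ii).}
Consider an orbit with $r_n\ge1$ infinitely often. We find a constant $D\ge1$ such that, whenever $m$ is large and $r_m\ge1$, there is an index $n\in(m,m+D/\alpha_m]$ with $r_n\ge1$. Since $\{\alpha_n\}$ is nonincreasing, the sum of the $\alpha_j$ between two successive such indices is then at most $D$. Together with \eqref{bad}, this proves (ii).

Put $a=\alpha_m$, which may be assumed as small as we please. By \eqref{reg},
\[
\frac a{1+K_0aj}\le\alpha_{m+j}\le a .
\]
So there is $D_1\ge1$, depending only on $K_0$, such that the sum of the $\alpha_j$ over $m+1/a\le j\le m+D_1/a-1$ is at least $3$. Put $D=22D_1$, and suppose that $r_n<1$ for all $n\in(m,m+D/a]$.

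From $r_{m+1}<1\le r_m$ we get $r_m\le e^{4\eta}/(1-a)\le1.05$ and $\varphi(r_m,t_m)\le2a/\eta$. Hence $t_m=3+r_m+\varphi(r_m,t_m)\le4.1$. For every $j\ge m$,
\[
t_{j+1}\le t_j-2\varepsilon r_j^2+3a .
\]
As long as $r_j>1/4$, the height $t_j$ thus drops by at least $\varepsilon/16$ at each step. Since $t_j\ge3$, there is $m_1\le m+18/\varepsilon$ with $r_{m_1}\le1/4$ and $t_{m_1}\le4.1$. During the next $\lfloor1/(10a)\rfloor$ steps we have $t_j\le4.4$, so by induction $\varphi\le-1/4$ and $r_{j+1}\le e^{-\eta/4}r_j$. We arrive at an index $m_2\le m+1/a$ with $r_{m_2}\le a^2$.

Let $m_3$ and $m_4$ be the first indices $n$ at which $\sum_{j=m_2}^{n-1}\alpha_j$ reaches $2$ and $3$, respectively. Then $m_4\le m+D_1/a$. Suppose that $v_j<0$ for all $m_2\le j\le m_3$. Then \eqref{slow} gives $r_j\le2a^2$ for these $j$, and \eqref{prod} gives $\frac13\le\exp(-2+16\varepsilon D_1a^3)$. This is false for small $a$. So $v_j\ge0$ for some $j\in[m_2,m_3]$.

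By \eqref{wedge}, we now have $v_n\ge1/2$ for $m_4\le n\le m+D/a$. Every step multiplies $r_j$ by at least $(1-a)e^{-4\eta}\ge e^{-5\eta}$, so $r_{m_4}\ge e^{-5\eta D_1/a}$. By \eqref{grow}, $r_n$ reaches $1$ within $\lceil20D_1/a\rceil$ further steps. This contradicts our assumption and completes the proof.
\end{proof}

The next theorem gives the matching upper bound for every solvable unconstrained problem. It does not assume strong monotonicity.

\begin{thm}\label{upper}
Let $C=H$, let $A$ be monotone and $L$-Lipschitz with $VI(C,A)\neq\emptyset$, and let $0<\lambda\le1/L$. Let $f$ be a contraction and assume \eqref{sum}. For the sequences generated by \eqref{alg}, put $w_n=\frac12(y_n+y_{n+2})$.
\begin{enumerate}
\item[(i)] There is a constant $K$, independent of $N$, such that
\[
\sum_{n=1}^N\big(\|x_{n+4}-x_n\|^4+\|Aw_n\|^4\big)\le K\Big(1+\sum_{n=1}^N\alpha_n\Big).
\]
In particular, for each $\delta>0$, at most $K\delta^{-4}(1+\sum_{n\le N}\alpha_n)$ indices $n\le N$ satisfy $\|Aw_n\|\ge\delta$.
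\item[(ii)] If $\sum\alpha_n<\infty$, then $x_{n+4}-x_n\to0$ and $Aw_n\to0$. If also $\dim H<\infty$, then $\{w_n\}$ converges to a solution.
\item[(iii)] If $\alpha_n=0$, $\beta_n=1$ and $e_n=0$, then, with an absolute constant $K_1$,
\[
\min_{n\le N}\lambda\|Aw_n\|\le K_1\operatorname{dist}(x_1,VI(C,A))\,N^{-1/4}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Take $\lambda=1$, fix a zero $p$ of $A$, and put $V(x)=\|x-p\|^2+\|Ax\|^2$. For $u\in H$ let
\[
u_j=T^ju,\qquad v_j=u_j-Au_j,\qquad w=\tfrac12(v_0+v_2).
\]
The main task is to prove that, with an absolute constant $K_2$,
\begin{equation}\label{key}
\|u_4-u_0\|^4+\|Aw\|^4+\|u_0-w-Au_1\|^4\le K_2\|u_0-p\|^2\big(V(u_0)-V(u_4)\big).
\end{equation}

Put $R=\|u_0-p\|$, $\Delta=V(u_0)-V(u_4)$ and $E=R\sqrt\Delta$. In Steps 1--3, all implied constants are absolute. By Lemma \ref{ident}, the points $u_j$ and $v_j$ lie within $2R$ of $p$, and
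\begin{equation}\label{def}
\ell(u_j,v_j)+\ell(u_{j+1},v_j)+\mu(u_j,u_{j+1})\le\Delta\qquad(0\le j\le3).
\end{equation}
Also $\Delta\le2R^2$, so $\Delta=O(E)$. Write $b_j=Av_j$ and $c_j=Au_{j+1}-Au_j$. Then
\begin{align*}
U_j&:=\widehat u_{j+1}-\widehat u_j=-b_j+ic_j,\\
W_j&:=\widehat v_{j+1}-\widehat v_j=-b_j-c_j+i(b_{j+1}-b_j).
\end{align*}

\medskip
\noindent\textbf{Step 1.} Apply Lemma \ref{three}(ii) to the triple $(u_j,v_j,u_{j+1})$. By \eqref{def} we get $\ell(u_j,u_{j+1})\le2\Delta+O(R\sqrt\Delta)$. Hence
\begin{equation}\label{dx}
d(u_j,u_{j+1})=O(E)\qquad(0\le j\le3).
\end{equation}

\medskip
\noindent\textbf{Step 2.} Let $0\le j\le2$ and $t=1/100$. Consider the points
\[
q_0=(1-t)u_j+tv_j,\quad q_1=(1-t)u_{j+1}+tv_j,\quad q_2=(1-t)u_{j+1}+tv_{j+1}.
\]
By Lemma \ref{three}(i) and \eqref{def},
\[
\widehat q_1-\widehat q_0=(1-t)U_j+O(\sqrt\Delta),\qquad \widehat q_2-\widehat q_1=tW_j+O(\sqrt\Delta).
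\]
The vectors $U_j$ and $W_j$ have norm $O(R)$. So Lemma \ref{three}(iii) and \eqref{dx} give
\[
2t(1-t)\,|[U_j,W_j]|\le13t^2d(v_j,v_{j+1})+O(E),
\]
and therefore
\begin{equation}\label{cross}
|[U_j,W_j]|\le\tfrac1{15}\,d(v_j,v_{j+1})+O(E).
\end{equation}
On the other hand, $W_j-(1+i)U_j=i(b_{j+1}-c_j)$. Applying $B$ to this identity, we obtain
\[
B(W_j)+\|b_{j+1}-c_j\|^2=2(1+i)[U_j,W_j]-2iB(U_j).
\]
Add the real and imaginary parts and use \eqref{dx}. The result is
\[
d(v_j,v_{j+1})+\|b_{j+1}-c_j\|^2\le4\,|[U_j,W_j]|+O(E).
\]
Together with \eqref{cross}, this yields
\begin{equation}\label{dy}
d(v_j,v_{j+1})+\|b_{j+1}-c_j\|^2=O(E)\qquad(0\le j\le2).
\end{equation}

\medskip
\noindent\textbf{Step 3.} Let $j\in\{0,1\}$. By \eqref{dx} and Lemma \ref{three}(iii), we have $[U_j,U_{j+1}]=O(E)$, and hence $B(U_{j+1}-iU_j)=O(E)$. Now
\[
U_{j+1}-iU_j=-(b_{j+1}-c_j)+i(b_j+c_{j+1}).
\]
Taking the real part of $B$ and using \eqref{dy}, we get $\|b_j+c_{j+1}\|^2=O(E)$. A second use of \eqref{dy} gives $\|b_j+b_{j+2}\|^2=O(E)$. The identities
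\[
u_0-u_4=(b_0+b_2)+(b_1+b_3),\qquad u_0-w-Au_1=\tfrac12(b_0+c_1)+\tfrac12(b_1-c_0)
\]
now bound the first and third terms of \eqref{key}. For the second term, Lemma \ref{three}(i),(iii) and \eqref{dy} give
\[
\big\|Aw-\tfrac12(b_0+b_2)\big\|^2\le\tfrac14\ell(v_0,v_2)\le3\big(d(v_0,v_1)+d(v_1,v_2)\big)=O(E).
\]
This proves \eqref{key}.

\medskip
\noindent\textbf{Step 4.} We return to \eqref{alg}. Let $\rho<1$ be the contraction constant of $f$. By \eqref{id1} we have $\|z_n-p\|\le\|x_n-p\|$. As in \cite{gosa}, it follows that
\[
\|x_{n+1}-p\|\le\max\Big\{\|x_n-p\|,\frac{\|f(p)-p\|}{1-\rho},\|p\|\Big\}+\|e_n\| .
\]
So $\{x_n\}$ is bounded, and
\[
\pi_n:=\|x_{n+1}-Tx_n\|=O\big(\alpha_n+(1-\alpha_n-\beta_n)+\|e_n\|\big).
\]
Put $\sigma_n=\pi_n+\dots+\pi_{n+3}$. Since $T$ is $3$-Lipschitz, $\|x_{n+j}-T^jx_n\|\le27\sigma_n$ for $j\le4$. The function $V$ is Lipschitz on bounded sets. Thus \eqref{key}, applied with $u=x_n$, gives constants $K_3,K_4$ such that
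\begin{equation}\label{pert}
\begin{split}
\|x_{n+4}-x_n\|^4+\|Aw_n\|^4&+\|x_n-w_n-Ax_{n+1}\|^4\\
&\le K_3\big(V(x_n)-V(x_{n+4})\big)+K_4\sigma_n .
\end{split}
\end{equation}
Summing over $n$ proves (i). In the situation of (iii), summing \eqref{key} itself gives $\sum_n\|Aw_n\|^4\le8K_2\|x_1-p\|^4$ for every zero $p$, and (iii) follows.

Now let $\sum\alpha_n<\infty$. Then $\sum\pi_n<\infty$, so the left side of \eqref{pert} tends to zero. This is the first part of (ii). By Lemma \ref{ident}, the limit $\nu=\lim\|Ax_n\|$ exists, and so does $\lim\|x_n-p\|$ for each zero $p$. Also $\|x_n-w_n\|\to\nu$.

Suppose that $\dim H<\infty$, and let $p,p'$ be cluster points of $\{w_n\}$. Both are zeros of $A$, and $\lim\|x_n-p\|=\lim\|x_n-p'\|=\nu$. The zero set of a continuous monotone operator is convex, so $p''=(p+p')/2$ is also a zero. Hence
\[
\nu^2=\lim\|Ax_n-Ap''\|^2\le\lim\|x_n-p''\|^2=\nu^2-\tfrac14\|p-p'\|^2 .
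\]
Therefore $p=p'$, and the bounded sequence $\{w_n\}$ converges.
\end{proof}

For instance, take $\alpha_n=1/(n+1)$ and $k=2$ in Theorem \ref{lower}. For almost every $x_1\in\mathcal U$, the number of indices $n\le N$ with $\|Aw_n\|\ge\delta$ then has exact order $\log N$. For $\alpha_n=1/\sqrt{n+1}$ the exact order is $\sqrt N$. The two theorems match in their dependence on $N$ for a fixed tolerance. We do not claim that the factor $\delta^{-4}$ is optimal.

\begin{op}
What is the smallest exponent that can replace the fourth power in Theorem \ref{upper}(i)?
\end{op}

\section{Examples}
The first example shows that the operator in Theorem \ref{lower} has to be nonlinear.

\begin{ex}\label{affine}
Let $C=H$ and $\lambda=1$, and let $A$ be affine, monotone and nonexpansive, with a zero $p$. Then $T$ is affine and fixes $p$, so it is nonexpansive by \eqref{id1}. Take $\beta_n=1-\alpha_n$ and $e_n=0$, with $\{\alpha_n\}$ as in Lemma \ref{xu}. Then $x_n\to x^*=Tx^*$. Hence $y_n\to y^*=x^*-Ax^*$, and $Ay^*=x^*-Tx^*=0$.
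\end{ex}

Next we exhibit the square orbits, and show that Theorem \ref{upper} fails for $\lambda L>1$.

\begin{ex}
Put $C=H=\mathbb C\times\mathbb R$, $A(\xi,t)=(i\xi,t)$ and $x_1=(1,1)$, so that $L=1$. Let $\beta_n=1-\alpha_n$ and $e_n=0$. For $\lambda=1$ and $\alpha_n=0$,
\[
x_n=\big((-i)^{n-1},1\big),\qquad y_n=\big((1-i)(-i)^{n-1},0\big),\qquad w_n=0 .
\]
Now let $\lambda>1$, $f\equiv0$ and $\alpha_n=1/(n+1)$. The last coordinate of $y_n$ is then $(1-\lambda)(1-\lambda+\lambda^2)^{n-1}/n$. Hence $\|Aw_n\|\to\infty$.
\end{ex}

The following example shows that Theorem \ref{upper} needs both $C=H$ and the midpoints $w_n$.

\begin{ex}
Let $k\ge4$ be an integer and $\theta=2\pi/k$. Regard $H=\mathbb C^2$ as a real Hilbert space, and put
\[
C=\mathbb C\times\{0\},\qquad \lambda=1,\qquad
A=i\begin{pmatrix}\sin\theta&\cos\theta\\ \cos\theta&-\sin\theta\end{pmatrix}.
\]
Then $A$ is a skew isometry, $A^2=-I$ and $VI(C,A)=\{0\}$. With $Q=I-A$ we have $Q^2=-2A$, $y_n=P_CQx_n$ and $z_n=Qy_n+Ax_n$. Therefore
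\[
Qz_n=A(I-2P_C)Qx_n .
\]
The vector $g=(1,-i)$ satisfies $A(I-2P_C)g=e^{-i\theta}g$. Take $x_1=Q^{-1}g$, $f\equiv x_1$, $\beta_n=1-\alpha_n$ and $e_n=0$. Then $Qx_n=\zeta_ng$ and $y_n=(\zeta_n,0)$, where
\[
\zeta_1=1,\qquad\zeta_{n+1}=\alpha_n+(1-\alpha_n)e^{-i\theta}\zeta_n .
\]
For $\alpha_n=0$, Tseng's method thus has least period $k$.

Next put $\alpha_n=1/(n+1)$ if $k$ divides $n$, and $\alpha_n=1/(n+1)^2$ otherwise. These coefficients satisfy the conditions of \cite{gosa}. Since $|\zeta_n|\le1$,
\[
|\zeta_{(j+1)k+1}-1|\le(1-\alpha_{(j+1)k})\,|\zeta_{jk+1}-1|+O(j^{-2}).
\]
As $\sum_j\alpha_{jk}=\infty$, it follows that $\zeta_n-e^{-i(n-1)\theta}\to0$. Hence $\|y_n\|\to1$ and $\|w_n\|\to\cos\theta$. For $k\ge5$ the midpoints therefore stay away from the solution at all large indices. For $k=4$ the first coordinate is the unconstrained algorithm for $A\xi=i\xi$ on $\mathbb C$. So $w_n$ cannot be replaced by $y_n$ in Theorem \ref{upper}(i).
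\end{ex}

Finally, we explain why the proof of \eqref{key} evaluates $A$ at points that the algorithm never visits.

\begin{ex}\label{pair}
Let $k\ge5$, $\theta=\pi/k$ and $\zeta=e^{2i\theta}$. In $\mathbb C\times\mathbb R$, prescribe $A0=0$ and
\begin{align*}
x_n&=(\zeta^n,1),& Ax_n&=(-i\tan\theta\,\zeta^n,1),\\
y_n&=((1+i\tan\theta)\zeta^n,0),& Ay_n&=((1-\zeta)\zeta^n,0).
\end{align*}
Then $y_n=x_n-Ax_n$ and $x_{n+1}=x_n-Ay_n$. On the points $x_n$ and $0$, these values agree with the linear map $(\xi,t)\mapsto(-i\tan\theta\,\xi,t)$. On the points $y_n$ and $0$, they agree with $(\xi,t)\mapsto(-i\sin2\theta\,\xi,t)$. Both maps are monotone and nonexpansive.

The angle $\psi$ between the first components of $x_n$ and $y_j$ is an odd multiple of $\theta$, and
\[
\ell(x_n,y_j)=2\cos2\theta\Big(1-\frac{\cos\psi}{\cos\theta}\Big)\ge0,\qquad
\mu(x_n,y_j)\ge2-\frac{2\tan\theta\cos2\theta}{\cos\theta}\ge0 .
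\]
So all pairwise monotonicity and Lipschitz inequalities hold with $L=1$. Yet $V$ is constant along this orbit, whose least period is $k$. By \eqref{key}, these values do not extend to a monotone nonexpansive operator on the whole space. In particular, \eqref{key} cannot be derived from the pairwise inequalities at the iterates and the solution alone.
\end{ex}

\end{document}
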